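# A Short Clustering Proof for FFT-Based Preconditioners in BTTB Least Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-dimensional deconvolution leads to least squares problems whose matrix $T$ is a stack of block-Toeplitz matrices with Toeplitz blocks (BTTB), each having $m$-by-$m$ blocks of order $n$. R. Chan, Nagy and Plemmons proved that their Level-2 preconditioner clusters the singular values at one, with $O(m)+O(n)$ outliers, if the coefficients are absolutely summable and one generating function has no zeros. We give a short, self-contained proof. It writes $T$ as a sum of masked cyclic shifts and compares $T$ with its preconditioner on vectors that vanish near the boundary of the grid.

The proof gives an explicit outlier count. For absolutely summable coefficients, it requires only that the generating functions have no common zero. The same argument gives the $O(m)$ bound for the Level-1 preconditioner when one generating function has positive real part.

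**Key Words.** Least squares, BTTB matrix, optimal circulant preconditioner, singular value clustering, regularization.

**AMS(MOS) Subject Classifications.** 65F08, 65F10, 15B05.

## 1 Introduction

This paper concerns the analysis of two preconditioners for the problem

$$\min\|b-Tx\|,\qquad T=\begin{bmatrix}T^{(1)}\\ \vdots\\ T^{(k)}\end{bmatrix},$$

where each $T^{(j)}$ is BTTB, with $m$-by-$m$ blocks of order $n$. Throughout, $\|\cdot\|$ is the 2-norm. When conjugate gradients are used with a preconditioner $C$, one would like most singular values of $TC^{-1}$ to be near one.

Circulant preconditioning of Toeplitz systems goes back to Strang [14]. The Frobenius-optimal circulant is due to T. Chan [7], and its block forms were studied by T. Chan and Olkin [8] and by R. Chan and Jin [2]. From these, R. Chan, Nagy and Plemmons [3] built a Level-2 preconditioner $C$ and a Level-1 preconditioner $R$ for least squares problems.

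Their main result [3, Theorem 2] assumes that the coefficients of every $T^{(j)}$ are absolutely summable and that one of the generating functions never vanishes. It states that, for each $\epsilon>0$ and all large $m$ and $n$, at most $O(m)+O(n)$ eigenvalues of $(C^*C)^{-1}T^*T-I$ exceed $\epsilon$ in modulus. The same bound holds for the number of singular values of $TC^{-1}$ outside $(1-\epsilon,1+\epsilon)$. For $R$ the bound is $O(m)$, provided one generating function is positive [3, Theorem 3]. The implied constants may depend on $\epsilon$ and on the coefficients.

The proof in [3] follows a pattern familiar from R. Chan and Strang [4] and R. Chan [1]. At each of the two levels, the approximation error is split into a matrix of low rank and a matrix of small norm. The splitting is carried over to $T^*T-C^*C$. Fejér's theorem is used to bound $(C^*C)^{-1}$, and an interlacing theorem is applied after a congruence.

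The shortest alternatives known to us streamline the first of these steps. R. Chan and Yeung [5, 6] reduce it to trigonometric polynomials by the Weierstrass theorem. Tyrtyshnikov [16] obtains clusters from Frobenius norm estimates. Serra [12] reduces the question to a Korovkin test on a few generating functions; see also [10]. To reach the theorem above along these lines, one still has to pass to the normal equations, bound the inverse of the preconditioner, and apply an eigenvalue perturbation argument.

We compare the lengths $\|Tx\|$ and $\|Cx\|$ instead. The matrix $T$ is a sum of cyclic shifts multiplied by diagonal 0–1 masks, and T. Chan's approximation replaces each mask by its mean value. One scalar inequality for this mean value shows both that $C$ is bounded below and that $\|Tx\|$ is close to $\|Cx\|$ when $x$ vanishes near the boundary. Counting dimensions finishes the proof. The two levels are handled together, no matrix is split by rank and norm, and $T^*T-C^*C$ is never formed. No approximation theorem or interlacing theorem is needed.

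The ingredients have precedents. Expansions of multilevel Toeplitz matrices in shifts are standard (see, *e.g.*, [11, §2.2]). That Toeplitz and circulant matrices differ mainly at the boundary is the idea behind [14, 4, 1], and our boundary layer plays the part of the low rank term used there. Lemma 1 contains the elementary, absolutely convergent case of Fejér's theorem, and the dimension count is the one in the proof of the Courant–Fischer theorem. Our contribution is the short route through these facts, together with the explicit bounds and weaker hypotheses that it yields.

In §2 we express the preconditioners through shifts and masks. The two clustering theorems are proved in §3. In §4 we apply the Level-2 theorem to regularized problems, and §5 contains some closing remarks.

## 2 Shift Representation of the Preconditioners

Index the entries of an $mn$-vector by the grid $G=\{0,\ldots,m-1\}\times\{0,\ldots,n-1\}$, with the first coordinate numbering the blocks. The $(p,q)$ entry of $T^{(j)}$ is $t^{(j)}_{p-q}$. For $a=(\mu,\nu)\in\mathbb Z^2$, put $|a|=|\mu|+|\nu|$ and $t_a=(t_a^{(1)},\ldots,t_a^{(k)})^T\in\mathbb C^k$. The $k$ coefficient sequences are absolutely summable exactly when

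$$\sum_{a\in\mathbb Z^2}\|t_a\|<\infty. \tag{1}$$

Their generating functions $f^{(1)},\ldots,f^{(k)}$ are then the components of the continuous periodic function

$$f(\theta)=\sum_a t_a\,e^{-i a\cdot\theta},\qquad \theta\in[0,2\pi]^2 .$$

Let $Z_a$ be the cyclic shift that sends the unit vector $e_q$ to $e_{q+a}$, with indices reduced modulo $(m,n)$. Let the *mask* $D_a$ be the diagonal matrix whose $q$th diagonal entry is $1$ if $q+a\in G$ and $0$ otherwise. Let $w_a$ be the mean of these diagonal entries. The product $Z_aD_a$ is the shift without wraparound, so

$$T=\sum_a t_a\otimes Z_aD_a . \tag{2}$$

T. Chan's approximation averages a matrix along its wrapped diagonals. Doing this inside each block, or at both levels, gives the maps of [3, (14)–(15)]:

$$c_1(A)=\frac1n\sum_{\gamma=0}^{n-1}Z_{(0,\gamma)}AZ_{(0,\gamma)}^*,\qquad c_2(A)=\frac1{mn}\sum_{p\in G}Z_pAZ_p^* . \tag{3}$$

We write $c_1(T)$ and $c_2(T)$ for the stacks of the $c_1(T^{(j)})$ and of the $c_2(T^{(j)})$. The shifts commute with one another, and the average of all cyclic translates of $D_a$ is $w_aI$. Hence

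$$c_2(T)=\sum_a t_a\otimes w_aZ_a . \tag{4}$$

The preconditioners are square matrices with $C^*C=c_2(T)^*c_2(T)$ and $R^*R=c_1(T)^*c_1(T)$. All that we use about them is

$$\|Cx\|=\|c_2(T)x\|,\qquad \|Rx\|=\|c_1(T)x\|. \tag{5}$$

## 3 Convergence Analysis

Assume (1) throughout this section. For an integer $r\ge1$, define

$$\rho_a=\min\{1,|a|/r\},\qquad \eta_r=\sum_a\rho_a\|t_a\| .$$

Each $\rho_a$ is at most $1$ and tends to $0$ as $r\to\infty$. Thus $\eta_r\to0$ by (1). Translation by $a$ moves at most $|\mu|n+|\nu|m$ points out of $G$, and therefore

$$0\le 1-w_a\le\min\Big\{1,\frac{|\mu|}{m}+\frac{|\nu|}{n}\Big\}\le\rho_a\qquad\text{for } m,n\ge r. \tag{6}$$

### 3.1 The Level-2 Preconditioner

Put $\delta=\min_\theta\|f(\theta)\|$. We first use (6) to bound $C$ from below.

**Lemma 1** *If $m,n\ge r$, then $\|Cx\|\ge(\delta-\eta_r)\|x\|$ for every $x$.*

**Proof:** The Fourier vectors $v_\theta=(e^{ip\cdot\theta}/\sqrt{mn})_{p\in G}$, where $\theta=(2\pi q_1/m,\,2\pi q_2/n)$ and $q\in G$, form an orthonormal basis. They satisfy $Z_av_\theta=e^{-ia\cdot\theta}v_\theta$. By (4),

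$$c_2(T)v_\theta=\Big(f(\theta)-\sum_a(1-w_a)\,t_a\,e^{-ia\cdot\theta}\Big)\otimes v_\theta .$$

These images are mutually orthogonal, and by (6) each has length at least $\delta-\eta_r$. Now use (5). □

Let $V$ be the space of vectors supported on the points $q$ with $r\le q_1<m-r$ and $r\le q_2<n-r$. Its codimension is at most $2r(m+n)$. A second use of (6) compares $T$ with $C$ on this space.

**Lemma 2** *If $m,n\ge r$, then $\big|\,\|Tx\|-\|Cx\|\,\big|\le\eta_r\|x\|$ for every $x\in V$.*

**Proof:** By (2), (4), (5) and the triangle inequality,

$$\big|\,\|Tx\|-\|Cx\|\,\big|\le\|Tx-c_2(T)x\|\le\sum_a\|t_a\|\,\|(D_a-w_aI)x\| .$$

If $|a|\le r$, then $D_ax=x$, so $\|(D_a-w_aI)x\|\le\rho_a\|x\|$ by (6). If $|a|>r$, the same bound holds because $\rho_a=1$ and the diagonal entries of $D_a-w_aI$ lie in $[-1,1]$. □

The main theorem follows by counting dimensions.

**Theorem 1** *Assume (1), and suppose that $f^{(1)},\ldots,f^{(k)}$ have no common zero, so that $\delta>0$. Given $0<\epsilon<1$, choose $r$ with $\eta_r\le\epsilon\delta/4$. Then for all $m,n\ge r$, the matrix $C$ is nonsingular and at most $4r(m+n)$ eigenvalues of*

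$$(C^*C)^{-1}T^*T-I$$

*exceed $\epsilon$ in modulus. Likewise, at most $4r(m+n)$ singular values of $TC^{-1}$ lie outside $(1-\epsilon,1+\epsilon)$.*

**Proof:** Lemma 1 gives $\|Cx\|\ge\frac34\delta\|x\|$, so $C$ is nonsingular. Lemma 2, with $y=Cx$, then gives

$$(1-\epsilon/3)\|y\|\le\|TC^{-1}y\|\le(1+\epsilon/3)\|y\|\qquad\text{for } y\in CV. \tag{7}$$

Consider the right singular vectors of $TC^{-1}$ whose singular values exceed $1+\epsilon/3$. By (7), their span meets $CV$ only in $0$. Their number is therefore at most the codimension of $CV$, which is at most $2r(m+n)$. The same applies to the singular values below $1-\epsilon/3$.

Every other singular value $\sigma$ satisfies $|\sigma-1|\le\epsilon/3$, and hence $|\sigma^2-1|<\epsilon$. Finally, $(C^*C)^{-1}T^*T$ is similar to $(TC^{-1})^*(TC^{-1})$, so its eigenvalues are the numbers $\sigma^2$. □

If one $f^{(j)}$ has no zeros, then there is no common zero. Also, $r$ does not depend on $m$ or $n$, and enlarging $\epsilon$ can only reduce the number of outliers. Theorem 1 therefore contains [3, Theorem 2].

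### 3.2 The Level-1 Preconditioner

Here only the second coordinate is averaged, so only two sides of the grid need a boundary layer. For the lower bound we use the classical integral formula for Toeplitz forms [9] and the fact that averaging preserves positivity (*cf.* [15, 2]).

**Theorem 2** *Assume (1), and suppose that $\operatorname{Re}f^{(\ell)}\ge\delta_1>0$ for some $\ell$. Given $0<\epsilon<1$, choose $r$ with $\eta_r\le\epsilon\delta_1/4$. Then for all $m\ge1$ and $n\ge r$, the matrix $R$ is nonsingular and at most $4rm$ eigenvalues of $(R^*R)^{-1}T^*T-I$ exceed $\epsilon$ in modulus. Likewise, at most $4rm$ singular values of $TR^{-1}$ lie outside $(1-\epsilon,1+\epsilon)$.*

**Proof:** For every $x$,

$$\operatorname{Re}\,x^*T^{(\ell)}x=\frac1{4\pi^2}\int_{[0,2\pi]^2}\operatorname{Re}f^{(\ell)}(\theta)\,\Big|\sum_{q\in G}x_qe^{-iq\cdot\theta}\Big|^2d\theta\ge\delta_1\|x\|^2 .$$

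By (3), $c_1(T^{(\ell)})$ is an average of matrices unitarily similar to $T^{(\ell)}$, so it satisfies the same inequality. By (5) and the Cauchy–Schwarz inequality, $\|Rx\|\ge\|c_1(T^{(\ell)})x\|\ge\delta_1\|x\|$.

Next write $D_a=D_{(\mu,0)}D_{(0,\nu)}$. The averaging in $c_1$ leaves the first factor unchanged and replaces the second by $w_{(0,\nu)}I$. Thus

$$T-c_1(T)=\sum_a t_a\otimes Z_aD_{(\mu,0)}\big(D_{(0,\nu)}-w_{(0,\nu)}I\big).$$

Let $V_1$ be the space of vectors supported where $r\le q_2<n-r$. Its codimension is at most $2rm$. Take $x\in V_1$. If $|\nu|\le r$, then $D_{(0,\nu)}x=x$ and $1-w_{(0,\nu)}=|\nu|/n\le\rho_a$. If $|\nu|>r$, then $\rho_a=1$. In both cases the term with index $a$ sends $x$ to a vector of length at most $\rho_a\|t_a\|\|x\|$. Hence

$$\big|\,\|Tx\|-\|Rx\|\,\big|\le\eta_r\|x\|\le(\epsilon/4)\|Rx\| .$$

This gives (7) with $R$ and $V_1$ in place of $C$ and $V$, and the count in the proof of Theorem 1 applies with codimension at most $2rm$. □

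A positive continuous function on $[0,2\pi]^2$ has a positive minimum, so Theorem 2 contains [3, Theorem 3].

## 4 Regularized Problems

Tikhonov regularization appends a block $\lambda L$ to $T$, where $\lambda>0$ is fixed. Suppose that $T$ satisfies (1) and that $L$ is the five-point BTTB Laplacian. The generating function of $L$ is $4-2\cos\theta_1-2\cos\theta_2$, which vanishes only at the origin modulo $2\pi$. Theorem 1 thus applies to the augmented matrix whenever $f(0)\ne0$, that is, whenever some blur kernel has nonzero sum. Every generating function in the stack may have zeros in this situation, which the hypothesis of [3, Theorem 2] does not allow.

A regularized problem also shows that the order $m+n$ in Theorem 1 cannot be lowered. Take $T^{(1)}=Z_{(1,1)}D_{(1,1)}$ and $T^{(2)}=I$. Then

$$T^*T=I+D_{(1,1)},\qquad C^*C=(1+w_{(1,1)}^2)I .$$

The mask $D_{(1,1)}$ has $m+n-1$ zeros on its diagonal. So $(C^*C)^{-1}T^*T$ has an eigenvalue of multiplicity $m+n-1$ that tends to $1/2$ as $m,n\to\infty$. Much more general negative results are due to Serra Capizzano and Tyrtyshnikov [13].

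## 5 Final Comments

The single integer $r$ controls both the required grid size and the number of outliers, and it is easy to estimate. If $K=\sum_a|a|\,\|t_a\|$ is finite, then $\eta_r\le K/r$. Any positive integer $r\ge4K/(\epsilon\delta)$ can then be used in Theorem 1.

The device of R. Chan and Yeung [5] extends the Level-2 result to continuous periodic $f$ with $\delta>0$, without assuming (1). Choose a vector trigonometric polynomial $h$ with $\max\|f-h\|\le\zeta$. Replacing $f$ by $h$ changes $\delta$ by at most $\zeta$. It changes $T$ by at most $\zeta$ in norm, by Bessel's inequality, and hence changes $c_2(T)$ by at most $\zeta$, by (3). Applying the estimates of §3.1 to $h$, we find that Lemmas 1 and 2 hold for $f$ with $\eta_r(h)+2\zeta$ in place of $\eta_r$. This quantity is at most $\epsilon\delta/4$ if we first take $\zeta$ small and then $r$ large. The proof of Theorem 1 is otherwise unchanged.

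## References

[1] R. Chan, *The spectrum of a family of circulant preconditioned Toeplitz systems*, SIAM J. Numer. Anal., 26 (1989), pp. 503–506.

[2] R. Chan and X.-Q. Jin, *A family of block preconditioners for block systems*, SIAM J. Sci. Stat. Comput., 13 (1992), pp. 1218–1235.

[3] R. Chan, J. Nagy and R. Plemmons, *FFT-based preconditioners for Toeplitz-block least squares problems*, SIAM J. Numer. Anal., 30 (1993), pp. 1740–1768. Theorem and equation numbers refer to IMA Preprint 957 (1992).

[4] R. Chan and G. Strang, *Toeplitz equations by conjugate gradients with circulant preconditioner*, SIAM J. Sci. Stat. Comput., 10 (1989), pp. 104–119.

[5] R. Chan and M.-C. Yeung, *Circulant preconditioners for Toeplitz matrices with positive continuous generating functions*, Math. Comp., 58 (1992), pp. 233–240.

[6] R. Chan and M.-C. Yeung, *Circulant preconditioners for complex Toeplitz matrices*, SIAM J. Numer. Anal., 30 (1993), pp. 1193–1207.

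[7] T. Chan, *An optimal circulant preconditioner for Toeplitz systems*, SIAM J. Sci. Stat. Comput., 9 (1988), pp. 766–771.

[8] T. Chan and J. Olkin, *Circulant preconditioners for Toeplitz-block matrices*, Numer. Algorithms, 6 (1994), pp. 89–101.

[9] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*, University of California Press, Berkeley, 1958.

[10] K. Kumar, M. N. N. Namboodiri and S. Serra-Capizzano, *Korovkin results and Frobenius optimal approximants for infinite dimensional bounded linear operators*, arXiv:1204.1696 (2012).

[11] J. Pestana, *Preconditioners for symmetrized Toeplitz and multilevel Toeplitz matrices*, SIAM J. Matrix Anal. Appl., 40 (2019), pp. 870–887.

[12] S. Serra, *A Korovkin-based approximation of multilevel Toeplitz matrices (with rectangular unstructured blocks) via multilevel trigonometric matrix spaces*, SIAM J. Numer. Anal., 36 (1999), pp. 1831–1857.

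[13] S. Serra Capizzano and E. Tyrtyshnikov, *Any circulant-like preconditioner for multilevel matrices is not superlinear*, SIAM J. Matrix Anal. Appl., 21 (1999), pp. 431–439.

[14] G. Strang, *A proposal for Toeplitz matrix calculations*, Stud. Appl. Math., 74 (1986), pp. 171–176.

[15] E. Tyrtyshnikov, *Optimal and superoptimal circulant preconditioners*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 459–473.

[16] E. Tyrtyshnikov, *A unifying approach to some old and new theorems on distribution and clustering*, Linear Algebra Appl., 232 (1996), pp. 1–43.
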